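# Optimal Particle Budgets for Learning Infinite Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite ensemble is evaluated by sampling base classifiers, called particles. At margin $\gamma$, a sampled majority vote needs about $\gamma^{-2}\log(1/\epsilon)$ particles to predict with error $\epsilon$. We ask how many are needed for *training* when, as in the resampling method of Nitanda and Suzuki, each example is weighted by the votes of fresh particles. The answer is $\Theta(\gamma^{-1/2}\log(1/\epsilon))$. We also determine the cost of every larger budget: training with $\lambda$ times fewer particles than prediction needs takes $\epsilon^{-\Theta(\lambda^{1/3})}$ iterations, up to a factor measuring the size of the problem. The upper bound uses an oscillating loss that sampling turns into a convex one. The lower bound holds for every learner with the same budget of evaluations per example. We further show that a convex loss applied to the votes needs $\Theta(\gamma^{-1}\log(1/\epsilon))$ particles, and we find the optimal budget when a small fraction of the examples violates the margin.

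## 1 Introduction

In binary classification, an ensemble predicts a label by averaging base classifiers with values in $[-1,1]$. Its generalization error is controlled by the fraction of examples on which this average has a small margin [19]. Nitanda and Suzuki [18] extended this theory to *infinite ensembles*, which average over a probability measure. They proposed to learn the measure by *stochastic particle gradient descent* (SPGD), which adds one residual layer to a transport map at each iteration.

Their convergence theorem assumes that the margin of the current example is known exactly. Their resampling variant [18, Algorithm 2] estimates it from $M$ fresh particles and inserts the estimate into the derivative of the loss. The estimate fluctuates by about $M^{-1/2}$. Hence, if $M\ll\gamma^{-2}$, the method cannot tell an example of margin $\gamma$ from a misclassified one. It is natural to expect training to fail in this range.

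In this paper, we show that training remains possible with far fewer particles, and we determine its cost. Let $0<\gamma\le1$ be the margin of a good ensemble and let $0<\epsilon\le1/e$ be the target error. Throughout, we write
$$
L=\log\frac1\epsilon,\qquad \lambda=\max\Big\{1,\frac{L}{M\gamma^2}\Big\},
$$
and $c,C$ denote positive absolute constants.

### Contributions

- For every $M\ge CL/\sqrt\gamma$, we construct a weight for the votes whose expectation is the negative derivative of a convex margin loss. With this weight, resampled SPGD reaches margin error $\epsilon$ in $\epsilon^{-O(\lambda^{1/3})}$ iterations, times a problem-size factor, if a good ensemble is near the initial one. Two reweighting variants need no such proximity.
- We prove that $\epsilon^{-\Omega(\lambda^{1/3})}$ iterations are necessary, and that no number suffices when $M\le cL/\sqrt\gamma$. This holds for SPGD with any loss, and for arbitrary adaptive learners that evaluate $M$ base classifiers per example.
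- We show that convex increasing losses, including the exponential loss at every temperature, need order $L/\gamma$ particles. When a small fraction $\delta$ of the examples violates the margin, the optimal budget has order $\max\{L/\sqrt\gamma,\ L^2/(\gamma\log(1/\delta))\}$.

### Related Work

Sampling $O(L/\gamma^2)$ voters is the basic step of margin theory [19]. The same quantity is the optimal number of weak hypotheses in boosting by majority [9] and in online boosting [2]. Losses of randomized votes appear in PAC-Bayesian learning [13, 16]. For the square loss, a constant number of fresh particles gives an unbiased gradient [15, 21], but minimizing that loss need not make the classification error small. Work on propagation of chaos [10, 22] asks a different question, namely when a fixed set of particles tracks the infinite system.

Our lower bound belongs to the model of restricted focus of attention [1], in which a learner reads a few attributes of each example. Least squares is tractable in this model [5, 11]. Bullins, Hazan and Koren [3] showed that the attainable hinge loss has a precision limit. We know of no earlier result that gives the optimal budget as a function of the margin, or its trade-off with the number of examples.

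Several of our tools are borrowed. Products of independent estimates give unbiased nonlinear gradients in [6]. Square-root savings from Chebyshev polynomials are familiar from approximate inclusion–exclusion [14], and interpolation at squares is used in [20]. Dagan and Feldman [7] use moment matching for large-margin lower bounds under non-interactive access. Our descent argument follows the perceptron-type analyses of wide networks [12].

The closest result in its exponents is by Carpentier, Delattre, Roquain and Verzelen [4]. They estimate the smallest mean among $T$ Gaussian observations, and their Chebyshev-based rates contain the ratio $L^2/\log^{3/2}T$, which also underlies our trade-off. Their problem is to estimate one number. Ours is to learn over an arbitrary base class, and for this we construct a convex loss with bounded unbiased gradients. The threshold below which no number of examples helps has no counterpart in their Gaussian model.

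## 2 Infinite Ensembles and Effective Losses

Let $h:\Theta\times\mathcal X\to[-1,1]$ be measurable. For a probability measure $\mu$ on $\Theta$, set $h_\mu(x)=\mathbb E_{\theta\sim\mu}[h(\theta,x)]$. Examples $(X,Y)$, with $Y\in\{-1,1\}$, are drawn independently from a distribution $D$. This may be the empirical distribution of a training set.

**Assumption 1 (Margin).** There is a probability measure $\mu_*$ with $\mathbb P_D[Yh_{\mu_*}(X)<\gamma]\le\delta$.

We take $\delta=0$ unless stated otherwise.

The *vote* of a particle $\theta$ on $(x,y)$ is a random sign with mean $yh(\theta,x)$. This rounding changes nothing for sign-valued classifiers. The votes of $M$ independent particles from $\mu$ are independent signs with mean $m=yh_\mu(x)$. We write $\bar Z$ for their average and $\mathbb E_m$ for the expectation.

A *weight rule* is a real function $\omega$ of $\bar Z$. A loss $l$, in the convention of [18], gives the rule $\omega(z)=l'(-z)$, and every rule arises from some smooth $l$. We define the mean weight, the *effective loss* and the effective risk by
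$$
w(m)=\mathbb E_m[\omega(\bar Z)],\qquad \ell(m)=\int_m^1w(m')\,dm',\qquad \mathcal R(\mu)=\mathbb E_D[\ell(Yh_\mu(X))].
$$
We call $\omega$ a *surrogate rule* if $\ell$ is convex and nonincreasing on $[-1,1]$, and
$$
\ell(\gamma/4)=1,\qquad \ell(\gamma/2)+5\delta\max_{[-1,1]} w\le\epsilon/100. \tag{1}
$$
For such a rule, $\mathcal R(\mu)\ge\mathbb P_D[Yh_\mu(X)\le\gamma/4]$. The right side is the margin distribution that enters the generalization bounds of [18].

**Example 1 (Exponential loss).** Let $\omega(z)$ be proportional to $3^{-Mz/2}$. Then $w(m)$ is proportional to $(2-m)^M$, and $\ell(\gamma/2)/\ell(\gamma/4)\le e^{-M\gamma/8}$. After normalization, this is a surrogate rule if $M\ge8\gamma^{-1}\log(100/\epsilon)$.

The next theorem shows that many fewer votes are enough.

**Theorem 1 (Surrogate rule from few votes).** If $M\ge312L/\sqrt\gamma$, there is an explicit surrogate rule with
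$$
\max|\omega|\le\gamma^{-1}\epsilon^{-C\lambda^{1/3}}.
$$

This rule may take negative values, so a single step may move against its example. Its mean $w$ is nonnegative at every margin.

## 3 Stochastic Particle Gradient Descent with Few Particles

In this section, we analyze Algorithm 1. It is [18, Algorithm 2] with rounded votes and an averaged output.

> **Algorithm 1: Resampled SPGD with a weight rule**
>
> **Input:** initial measure $\mu_0$, rule $\omega$, integers $M,T$, learning rate $\eta$. Set $\phi_0=id$.
>
> For $k=0,\dots,T-1$:
> 1. Draw $(x,y)\sim D$.
> 2. Draw $M$ fresh seeds from $\mu_0$ and pass them through $\phi_k$.
> 3. Compute the average $\bar Z$ of their votes on $(x,y)$, and set $W_k=\omega(\bar Z)$.
> 4. Set $\phi_{k+1}=(id+\eta W_k\,y\nabla_\theta h(\cdot,x))\circ\phi_k$.
>
> **Return** $\bar\mu=\frac1T\sum_{k<T}\mu_k$, where $\mu_k=\phi_{k\sharp}\mu_0$.

To sample from $\bar\mu$, one passes a seed through a uniformly random number of layers.

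**Assumption 2 (Smoothness).** $\Theta=\mathbb R^d$. For every $x$, the map $\nabla_\theta h(\cdot,x)$ is $\beta$-Lipschitz and has norm at most $G$.

### 3.1 Interior Optimality

At a measure $\mu$, the expected update direction is $\nabla\Psi_\mu$, where
$$
\Psi_\mu(\theta)=\mathbb E_D[w(Yh_\mu(X))\,Yh(\theta,X)].
$$
Thus, for every finite $M$, the method is an unbiased stochastic gradient method for $\mathcal R$. The following is the counterpart of the interior optimality property in [18].

**Proposition 1.** Suppose Assumptions 1 and 2 hold, and let $\omega$ be a surrogate rule. Let $U$ be a connected open set with $\mu(U)=\mu_*(U)=1$ on which $\mu$ has a positive density. If $\|\nabla\Psi_\mu\|_{L^2(\mu)}=0$, then $\mathbb P_D[Yh_\mu(X)\le\gamma/4]\le\epsilon$.

### 3.2 Convergence Analysis

Optimization over transport maps is nonconvex. For a finite-time guarantee we assume that a good ensemble is nearby in the $2$-Wasserstein distance $\mathcal W_2$.

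**Assumption 3 (Proximity).** $\mathcal W_2(\mu_0,\mu_*)\le R$ for some $R>0$ with $\beta R^2\le\gamma/80$.

This includes separability by tangent features, as in [17]. Indeed, suppose $h_{\mu_0}=0$ and a unit vector $\xi\in L^2(\mu_0)$ satisfies $Y\,\mathbb E_{\mu_0}[\nabla_\theta h(\theta,X)^\top\xi(\theta)]\ge\gamma_0$ almost surely. Take $R=\gamma_0/(81\beta)$. By Taylor's formula, $\mu_*=(id+R\xi)_\sharp\mu_0$ has margin at least $\gamma=80\beta R^2$.

Fix an optimal coupling $(\theta^0,\theta^*)$ of $\mu_0$ and $\mu_*$. Let $d_k$ be the mean of $\|\phi_k(\theta^0)-\theta^*\|^2$ under this coupling, and let $\mathcal F_k$ be the history before iteration $k$.

**Lemma 1 (Descent lemma).** Suppose Assumptions 1 and 2 hold, with any $\delta\ge0$. Let $\omega$ be a surrogate rule with $|\omega|\le B$. On the event $\beta d_k\le\gamma$,
$$
\mathbb E[d_{k+1}\mid\mathcal F_k]\le d_k-2\eta\big(\mathcal R(\mu_k)-\epsilon/100\big)+\eta^2G^2B^2. \tag{2}
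$$

**Theorem 2 (Convergence theorem).** In the setting of Lemma 1, suppose also that Assumption 3 holds. Let $T\ge(100RGB/\epsilon)^2$ and $\eta=100R^2/(\epsilon T)$. With probability at least $9/10$,
$$
\mathbb P_D[Yh_{\bar\mu}(X)\le\gamma/4]\le\epsilon .
$$
In particular, for $\delta=0$ and $M\ge312L/\sqrt\gamma$, the rule of Theorem 1 achieves this whenever
$$
T\ge(RG/\gamma)^2\,\epsilon^{-C\lambda^{1/3}}. \tag{3}
$$

### 3.3 Extension to Reweighting Methods

The same weights give global guarantees if the measure is reweighted instead of transported.

**Theorem 3 (Global variants).** Suppose Assumption 1 holds and $\omega$ is a surrogate rule with $|\omega|\le B$. Draw the $M$ particles from $\mu_k$. The conclusions of Theorem 2 hold, without Assumptions 2 and 3, for each of the following updates.

(i) The mirror update (cf. [8]) $d\mu_{k+1}\propto e^{\eta W_kyh(\theta,x)}d\mu_k$, with $G=1$ and any finite $R>0$ such that $R^2\ge2\,\mathrm{KL}(\mu_*\|\mu_0)$.

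(ii) For $\Theta=\{1,\dots,n\}$ and uniform $\mu_0$, the update
$$
\mu_{k+1}=\Pi\big(\mu_k+\eta nW_k\,yh(I,x)\,e_I\big),
$$
with $G=n$ and $R=1$. Here $I$ is an independent uniform index, $e_I$ is its coordinate vector, and $\Pi$ is the Euclidean projection onto the simplex.

Method (ii) evaluates at most $M+1$ base classifiers on an example and then discards it.

## 4 Lower Bounds

In this section, $\gamma$ is smaller than a suitable absolute constant. We first show that Example 1 is optimal in order among convex losses.

**Proposition 2 (Convex losses).** For every $M$, there is a problem satisfying Assumptions 1–3 on which the iterates of resampled SPGD lie in a family $(\mu^u)_{u\in\mathbb R}$ with $\mu^0=\mu_0$, and the following hold.

(i) For every convex $\mathcal C^1$ loss with $l'>0$, with or without rounding, the expected increment of $u$ is negative whenever $u\ge0$.

(ii) The classification error of $\mu^u$ is at least $\frac13e^{-6M\gamma}$ whenever $u\le0$.

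Hence no stationary point of the expected dynamics has error at most $\epsilon$ unless $M\ge(6\gamma)^{-1}\log(1/(3\epsilon))$.

We next allow arbitrary methods. A *learner with budget $M$* receives independent examples one at a time. It sees the label and evaluates $h(\cdot,x)$, with any derivatives, at $M$ adaptively chosen parameters before moving on. Its memory and computation are unlimited. It may output any function $f$, whose error is $\mathbb P_D[Yf(X)\le0]$.

The budget is a hard limit for each example, so the model excludes accumulating votes on one example over repeated visits. SPGD keeps past examples in its layers, but we show that the lower bound covers it too.

**Theorem 4 (Lower bound).** Let $\epsilon\le e^{-7}$ and $M\ge1$. There are a base class on $\mathbb R^2$, a measure $\mu_0$, and distributions $D_+,D_-$, each satisfying Assumptions 1–3 with absolute constants $G,\beta$ and with $R=5\gamma$, such that the following holds.

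Consider a learner with budget $M$, or resampled SPGD with $M$ particles and arbitrary losses and learning rates. Suppose that, under each of $D_\pm$, it attains error at most $\epsilon$ from $T$ examples with probability at least $2/3$. Then
$$
M>\frac{L}{21\sqrt\gamma}\qquad\text{and}\qquad T\ge\frac13\,\epsilon^{-\lambda^{1/3}/1400}.
$$
For learners with budget $M$, the same bounds hold over a class of $O(M+L^2/\gamma)$ sign-valued classifiers satisfying Assumption 1.

For these values of $G$ and $R$, the prefactor in (3) is constant. Theorems 2 and 4 therefore match. In the range $CL/\sqrt\gamma\le M\le L/\gamma^2$, the optimal number of iterations satisfies
$$
M\,\log^3T\asymp\gamma^{-2}\log^4(1/\epsilon).
$$
For finite classes, Theorem 3(ii) matches the lower bound up to the constant in the exponent and the factor $(n/\gamma)^2$.

Finally, we determine how the least feasible budget depends on violations of the margin.

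**Theorem 5 (Noisy margins).** Let $\epsilon\le e^{-7}$, let Assumption 1 hold with $0<\delta\le(\gamma\epsilon)^{1000}$, and set
$$
M_\delta=\max\Big\{\frac L{\sqrt\gamma},\ \frac{L^2}{\gamma\log(1/\delta)}\Big\}.
$$
If $M\ge CM_\delta$, a surrogate rule exists, so Theorems 2 and 3 apply. If $M\le cM_\delta$, there are two problems satisfying Assumptions 1–3 on which no method from Theorem 4 succeeds, in the sense of that theorem, for any $T$.

## 5 Conclusion

We determined how many particles must vote on each example in order to learn a large-margin infinite ensemble. At a fixed small error, and up to logarithmic factors, three scales appear. Learning in polynomially many iterations needs $\gamma^{-2}$ particles. Learning with a polynomially small fraction of margin violations needs $\gamma^{-1}$. Learning separable data needs only $\gamma^{-1/2}$. The finite-time guarantee for transport is local, while those for reweighting are global. We have not optimized the constants.

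## References

[1] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.

[2] A. Beygelzimer, S. Kale, and H. Luo. Optimal and adaptive algorithms for online boosting. *ICML*, 2015.

[3] B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

[4] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen. Estimating minimum effect with outlier selection. *Annals of Statistics*, 2021.

[5] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Efficient learning with partially observed attributes. *JMLR*, 2011.

[6] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data. *IEEE Transactions on Information Theory*, 2011.

[7] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[8] B. Dai, N. He, H. Dai, and L. Song. Provable Bayesian inference via particle mirror descent. *AISTATS*, 2016.

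[9] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[10] M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

[11] E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.

[12] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

[13] A. Lacasse, F. Laviolette, M. Marchand, and F. Turgeon-Boutin. Learning with randomized majority votes. *ECML PKDD*, 2010.

[14] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[15] R. Livni, D. Carmon, and A. Globerson. Learning infinite layer networks without the kernel trick. *ICML*, 2017.

[16] A. Masegosa, S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.

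[17] A. Nitanda, G. Chinot, and T. Suzuki. Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv:1905.09870.

[18] A. Nitanda and T. Suzuki. Stochastic particle gradient descent for infinite ensembles. arXiv:1712.05438.

[19] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[20] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[21] C. Tankala, D. Nagaraj, and A. Raj. Beyond propagation of chaos: A stochastic algorithm for mean field optimization. *COLT*, 2025.

[22] Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

# Appendix

## A Surrogate Rules

Set $\rho=\gamma/4$. For odd $K$, let $\mathsf T_K$ be the Chebyshev polynomial and define
$$
F(t)=\frac{\mathsf T_K(\sqrt t)^2}{t}=\prod_{i=1}^{K-1}4(t-t_i).
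$$
This is the square of a real polynomial, and its roots $t_i$ lie in $(0,1)$. Hence $F(t)\le(4t)^{K-1}$ for $t\ge1$. The identity $\mathsf T_K(\sin\varphi)=\pm\sin K\varphi$ gives
$$
F(t)\le\min\{K^2,1/t\}\quad(0<t\le1),\qquad
F(t)=\frac{\sinh^2(K\operatorname{arsinh}\sqrt{|t|})}{|t|}\quad(t<0). \tag{4}
$$

**Lemma A.** Let $r\ge4\rho$, let $K$ be odd with $K\sqrt{\rho/r}\ge12L$, and write $t=(m-2\rho)/r$. Let $g(m)$ be a polynomial such that, on $[-1,1]$,
$$
0\le g\le1,\qquad g\ge\tfrac12\ \text{ if }m\in[\rho,2\rho],\qquad g\le(4|t|)^{-3K}\ \text{ if }|t|\ge1. \tag{5}
$$
Define $v=gF(t)^3$, $\bar v=g\cdot(9\max\{1,|t|\})^{3K-3}$, and
$$
\ell(m)=\frac1I\int_m^1(m'-m)v(m')\,dm',
$$
where $I$ is chosen so that $\ell(\rho)=1$. Then $\ell$ is convex and nonincreasing, $\ell(2\rho)\le\epsilon/200$, and
$$
\max_{[-1,1]}|\ell'|\le\frac1I\int_{-1}^1\bar v\,dm\le\frac{9^{3K}}\rho. \tag{6}
$$

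*Proof.* Convexity and monotonicity follow from $v\ge0$. Put $\tau=\rho/r\le1/4$ and $H=K\sqrt\tau\ge12L\ge12$.

For $t\in[-3\tau/4,-\tau/4]$ we have $g\ge1/2$. Since $\operatorname{arsinh}(\sqrt\tau/2)\ge\sqrt\tau/3$, we also have $F(t)\ge\sinh^2(H/3)/\tau$ there. The integral of $t+\tau$ over this interval is $\tau^2/4$. Thus
$$
I\ge\frac{r^2\sinh^6(H/3)}{8\tau}. \tag{7}
$$
By (4) and (5),
$$
I\,\ell(2\rho)\le r^2\Big(\int_0^1\min\{K^6t,t^{-2}\}\,dt+\int_1^\infty\frac{t\,dt}{(4t)^3}\Big)\le2r^2K^2 .
$$
For $H\ge12$ we have $\sinh^6(H/3)\ge e^{2H}/65$ and $1040H^2\le e^H$. Therefore
$$
\ell(2\rho)\le\frac{16H^2}{\sinh^6(H/3)}\le e^{-H}\le\epsilon^{12}\le\epsilon/200.
$$

The product formula for $F$ gives $v\le\bar v$, which proves the first inequality in (6). By (5),
$$
\int_{-1}^1\bar v\,dm\le r\,9^{3K-3}\Big(2+2\int_1^\infty t^{-3}dt\Big)=3r\,9^{3K-3}.
$$
Dividing by (7) gives at most $24\cdot9^{3K-3}\tau^2/\rho\le9^{3K}/\rho$. ∎

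*Proof of Theorem 1.* We first choose a batch size and a degree. Let
$$
b=\Big\lfloor\min\Big\{\rho^{-2},\Big(\frac{M\sqrt\rho}{156L}\Big)^{4/3}\Big\}\Big\rfloor\ge1,\qquad r=\frac4{\sqrt b}.
$$
Let $K$ be the least odd integer at least $24L(\rho^2b)^{-1/4}$. Then $r\ge4\rho$ and $K\sqrt{\rho/r}\ge12L$. Moreover $K\le26L(\rho^2b)^{-1/4}$, so
$$
6Kb\le156L\rho^{-1/2}b^{3/4}\le M .
$$
Since $b$ is at least half of the minimum that defines it, $K\le CL\lambda^{1/3}$.

We next construct an unbiased estimate of $v$. Among $M-1$ votes, choose disjoint batches: batch $0$ of size $3Kb$, and batches $1,\dots,3K-3$ of size $b$. Let $\hat t_i=(\bar Z_i-2\rho)/r$, where $\bar Z_i$ is the average of batch $i$. List the roots of $F^3$, with multiplicity, as $t_1,\dots,t_{3K-3}$. Define
$$
V=\mathbf 1\big[|\hat t_0|\le\tfrac12\big]\prod_{i=1}^{3K-3}4(\hat t_i-t_i),\qquad g(m)=\mathbb P_m\big[|\hat t_0|\le\tfrac12\big].
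$$
Hoeffding's inequality gives $\mathbb P_m[\pm(\hat t_0-t)\ge s]\le e^{-24Ks^2}$ for $s\ge0$. Hence $g\ge1-2e^{-3K/2}\ge1/2$ for $|t|\le1/4$, and $g\le e^{-6Kt^2}\le(4|t|)^{-3K}$ for $|t|\ge1$. So (5) holds.

The batches are independent, $\mathbb E_m\hat t_i=t$, and $\mathbb E_m|\hat t_i-t|\le1/(r\sqrt b)=1/4$. It follows that
$$
\mathbb E_mV=v(m),\qquad \mathbb E_m|V|\le\bar v(m).
$$

Finally, we use one more vote to integrate this estimate. Let $v_j$ be the average of $V$ over the vectors of $M-1$ signs with exactly $j$ positive entries. Let $\pi_j(m)$ be the probability of that set of vectors. Then
$$
v=\sum_jv_j\pi_j,\qquad \sum_j|v_j|\pi_j\le\bar v .
$$
Let $S=M(1+\bar Z)/2$ count the positive votes among all $M$. Differentiating the binomial distribution function shows that
$$
\int_m^1\pi_j(m')\,dm'=\frac2M\,\mathbb P_m[S\le j].
$$
Hence the rule
$$
\omega(\bar Z)=\frac2{MI}\sum_{j=S}^{M-1}v_j
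$$
has mean $I^{-1}\int_m^1v=-\ell'(m)$. By Lemma A, it is a surrogate rule. Since $\int_{-1}^1\pi_j=2/M$, inequality (6) gives
$$
|\omega|\le\frac2{MI}\sum_j|v_j|\le\frac1I\int_{-1}^1\bar v\,dm\le\frac{4\cdot9^{3K}}\gamma\le\gamma^{-1}\epsilon^{-C\lambda^{1/3}}. \qquad ∎
$$

## B Convergence Analysis

**Lemma B.** Let Assumption 1 hold with $\delta\ge0$, and let $\omega$ be a surrogate rule. If a bounded function $A$ satisfies $A(x,y)\ge yh_{\mu_*}(x)-yh_\mu(x)-\gamma/2$, then
$$
\mathbb E_D[w(Yh_\mu(X))A(X,Y)]\ge\mathcal R(\mu)-\epsilon/100 .
$$

*Proof.* Write $m=yh_\mu(x)$, and recall that $w=-\ell'\ge0$. If $yh_{\mu_*}(x)\ge\gamma$, convexity gives
$$
w(m)A\ge w(m)(\gamma/2-m)\ge\ell(m)-\ell(\gamma/2).
$$
On the remaining examples, $A\ge-3$ and $\ell\le2\max w$, so $w(m)A\ge\ell(m)-5\max w$. Take expectations and use (1). ∎

*Proof of Proposition 1.* The continuous field $\nabla\Psi_\mu$ vanishes on $U$, so $\Psi_\mu$ is constant there. Thus $\int\Psi_\mu\,d(\mu_*-\mu)=0$. Lemma B with $A=yh_{\mu_*}-yh_\mu$ gives $\mathcal R(\mu)\le\epsilon/100$. ∎

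*Proof of Lemma 1.* With the expectation taken over the fixed coupling, put
$$
A_k(x,y)=\mathbb E\big[y\nabla_\theta h(\phi_k(\theta^0),x)^\top(\theta^*-\phi_k(\theta^0))\big].
$$
Expanding the square gives
$$
d_{k+1}\le d_k-2\eta W_kA_k(x,y)+\eta^2G^2B^2. \tag{8}
$$
By Assumption 2, $A_k\ge yh_{\mu_*}-yh_{\mu_k}-\beta d_k/2$. The seeds are fresh, so $\mathbb E[W_k\mid\mathcal F_k,x,y]=w(yh_{\mu_k}(x))$. Lemma B now gives (2). ∎

*Proof of Theorem 2.* Put $\epsilon_1=\epsilon/100$. The choices of $T$ and $\eta$ give $\eta\epsilon_1T=R^2$ and $\eta G^2B^2\le\epsilon_1$. Let $T'$ be the first $k<T$ with $\beta d_k>\gamma$, or $T$ if there is none. Summing (2) up to this stopping time yields
$$
\mathbb E[d_{T'}]+2\eta\,\mathbb E\sum_{k<T'}\mathcal R(\mu_k)\le R^2+3\eta\epsilon_1T=4R^2 .
$$
Both terms on the left are nonnegative. By Markov's inequality,
$$
\mathbb P[T'<T]\le\frac{4\beta R^2}\gamma\le\frac1{20},\qquad
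\mathbb P\Big[\frac1T\sum_{k<T'}\mathcal R(\mu_k)>\epsilon\Big]\le\frac{2\epsilon_1}\epsilon=\frac1{50}.
$$
Outside these two events, convexity gives $\mathcal R(\bar\mu)\le\epsilon$. This proves the first claim. Inserting the bound of Theorem 1 gives (3). ∎

*Proof of Theorem 3.* We establish (8) with $A_k=yh_{\mu_*}-yh_{\mu_k}$ for a nonnegative potential with $d_0\le R^2$. The preceding proofs then apply with $\beta=0$.

For (i), take $d_k=2\,\mathrm{KL}(\mu_*\|\mu_k)$. Then
$$
d_{k+1}=d_k-2\eta W_k\,yh_{\mu_*}(x)+2\log\mathbb E_{\mu_k}\big[e^{\eta W_kyh(\theta,x)}\big].
$$
By Hoeffding's lemma, the logarithm is at most $\eta W_k\,yh_{\mu_k}(x)+\eta^2W_k^2/2$.

For (ii), take $d_k=\|\mu_k-\mu_*\|_2^2$, so that $d_0\le1$. The projection does not increase the distance to $\mu_*$. Expanding the square and averaging over $I$ gives (8) in conditional expectation, with $G=n$. ∎

## C Lower Bounds

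### C.1 A Family of Problems

Let $\gamma\le1/20$ and $a=1/\lfloor1/(4\gamma)\rfloor\in[4\gamma,5\gamma]$. For an even integer $n$, let $\Gamma$ be the set of possible averages of $n$ signs.

A law of $(s,m)\in\{\pm1\}\times\Gamma$ defines a data distribution as follows. Draw $z\in\{\pm1\}^n$ uniformly among the vectors with average $m$. Draw an independent uniform label $y$, and set
$$
x=(x_0,x_1,\dots,x_n)=y\cdot(s,z).
$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$. Define
$$
h(\theta,x)=\frac12\sum_{i=1}^n\psi(\theta_1-i)\,x_i+\frac12x_0\tanh\theta_2 .
$$
This satisfies Assumption 2 with absolute constants. Under $\mu^u$, let $\theta_1$ be uniform on $\bigcup_i[i-\frac18,i+\frac18]$ and let $\theta_2=u$. Set $\mu_0=\mu^0$. Then
$$
yh_{\mu^u}(x)=\tfrac12(m+s\tanh u).
$$

For $\zeta\in\{\pm1\}$, call $(s,m)$ *$\zeta$-clean* if either $s=\zeta$ and $m\ge0$, or $s=-\zeta$ and $m\ge a$. The measure $\mu^u$ with $\tanh u=\zeta a/2$ has margin at least $a/4\ge\gamma$ on such examples. Its distance from $\mu_0$ is at most $5\gamma$, so Assumption 3 holds for small $\gamma$.

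For the finite class, we take the classifiers $x_1,\dots,x_n,x_0,-x_0$. Put weight $\gamma$ on $\zeta x_0$ and spread the rest uniformly over $x_1,\dots,x_n$. On $\zeta$-clean examples, the margin is at least $\min\{\gamma,(1-\gamma)a-\gamma\}\ge\gamma$.

In either class, one evaluation depends only on $x_0$ and at most one other coordinate. Moreover, on the support of $\mu^u$,
$$
\nabla_\theta h=\big(0,\tfrac12x_0\operatorname{sech}^2u\big).
$$
Thus SPGD stays in the family $(\mu^u)$, and its stored layers never use the coordinates $x_1,\dots,x_n$ again. Every method in Theorem 4 can therefore be simulated by reading $y$, $x_0$, and at most $M$ other coordinates of each example.

*Proof of Proposition 2.* Choose $n$ with $a\in\Gamma$, and put $p=\frac13(1-a)^M\ge\frac13e^{-6M\gamma}$. Let $(s,m)$ equal $(1,0)$ with probability $p$, and $(-1,a)$ otherwise. Both values are $1$-clean. For $u\le0$, the first has nonpositive margin, which proves (ii).

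Let $w_\pm(u)$ be the expected weight given $s=\pm1$. The expected increment of $u$ is
$$
\tfrac\eta2\operatorname{sech}^2(u)\,\big[p\,w_+(u)-(1-p)\,w_-(u)\big].
$$
Since $l'$ is nondecreasing, $w_+$ is nonincreasing and $w_-$ is nondecreasing. For rounded votes, this follows by monotone coupling.

At $u=0$, the weight is the same positive, possibly randomized, function of the $M$ sampled entries of $z$ in both cases. These entries are independent signs with mean $0$ or $a$. Each outcome is at least $(1-a)^M$ times as likely under mean $a$ as under mean $0$. Hence, for $u\ge0$,
$$
w_-(u)\ge w_-(0)\ge3p\,w_+(0)\ge3p\,w_+(u)>0 .
$$
Since $1-p\ge2/3$, this proves (i). ∎

### C.2 Reduction to Polynomials

Given laws $P,Q$ on $\Gamma$, define $D_\zeta$ as follows. The sign $s$ is uniform. If $s=\zeta$, then $m\sim Q$, and otherwise $m\sim P$. Let $\Delta$ be the total variation distance between the laws of $(z_1,\dots,z_M)$ under $m\sim P$ and under $m\sim Q$.

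**Lemma C.** Suppose $Q(\{0\})>4\epsilon$. If a method from Theorem 4 succeeds with probability at least $2/3$ under both $D_\pm$, then $T\Delta\ge1/3$.

*Proof.* Under $D_\zeta$, the event $\{s=\zeta,\ m=0\}$ has probability $Q(\{0\})/2$. Given this event, $x$ is uniform on $\{\sum_{i\ge1}x_i=0\}$ and $y=\zeta x_0$. The errors of any $f$ under $D_+$ and $D_-$ therefore sum to more than $2\epsilon$. So the two laws of the output are at distance at least $1/3$.

Given $(y,s,m)$, the vector $z$ is exchangeable. The answers to $M$ distinct adaptive queries to $z$ thus have the law of $(z_1,\dots,z_M)$. Consequently, the output can be simulated from $T$ independent copies of $(y,s,z_1,\dots,z_M)$. The two laws of one copy are at distance $\Delta$. ∎

For $\mathcal A\subset\{\pm1\}^M$, the probability that $(z_1,\dots,z_M)\in\mathcal A$, given $m$, is
$$
p_{\mathcal A}(m)=\sum_{z'\in\mathcal A}\frac{(n_+)_{j(z')}\,(n_-)_{M-j(z')}}{(n)_M},\qquad n_\pm=\frac{n(1\pm m)}2 .
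$$
Here $(\cdot)_j$ is the falling factorial and $j(z')$ counts the positive entries. This is a polynomial in $m$ of degree at most $M$. If $n\ge8M$, then
$$
|p_{\mathcal A}(\xi)|\le e^{8M|\xi|^2}\qquad(\xi\in\mathbb C,\ |\xi|\le\tfrac12). \tag{9}
$$
Indeed, each factor $n_\pm-i$ has real part at least $n/8$ and imaginary part of size at most $n|\xi|/2$. Its modulus is therefore at most $\sqrt{1+16|\xi|^2}$ times its real part. With real parts in place of the factors, the sum over all $z'$ equals $1$ by Vandermonde's identity.

### C.3 Interpolation at Squares

Let $L\ge7$ and $q=\lfloor L/4\rfloor\ge L/8$. For an integer $K\ge1$, set
$$
a_j=a(1+j^2/q^2),\qquad 0\le j\le K.
$$
We take $n\ge8M$ to be a multiple of $2q^2/a$. Then $a_j\in\Gamma$ whenever $a_j\le1$. The least such $n$ is $O(M+L^2/\gamma)$.

Let $c_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. Writing $\boldsymbol\delta$ for a point mass, define
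$$
\sigma=\boldsymbol\delta_0-\sum_{j=0}^Kc_j\boldsymbol\delta_{a_j}.
$$
This signed measure annihilates the polynomials of degree at most $K$. Its positive and negative parts $\sigma^\pm$ have the same mass $Z=(1+\sum_j|c_j|)/2\ge1$.

**Lemma D.** We have $Z+1<1/(4\epsilon)$. With $\varrho=10a_K$, every polynomial $p$ satisfies
$$
\Big|\int p\,d\sigma\Big|\le e^{-2K}\max_{|\xi|=\varrho}|p(\xi)|. \tag{10}
$$
If $K\ge q$, then $\varrho\le6400\gamma K^2/L^2$.

*Proof.* After an affine change of variable, the nodes are $j^2$ and the evaluation point is $-q^2$. Thus
$$
c_0=\prod_{i=1}^K\Big(1+\frac{q^2}{i^2}\Big)\le\frac{\sinh\pi q}{\pi q}.
$$
For $j\ge1$, the identity $\prod_{0\le i\le K,\,i\ne j}|j^2-i^2|=(K-j)!\,(K+j)!/2$ gives
$$
|c_j|=\frac{2c_0q^2}{q^2+j^2}\cdot\frac{(K!)^2}{(K-j)!\,(K+j)!}\le\frac{2c_0q^2}{q^2+j^2}.
$$
Since $\sum_{j\in\mathbb Z}q^2/(q^2+j^2)=\pi q\coth\pi q$, we obtain $\sum_j|c_j|\le\cosh\pi q$. Hence $Z+1\le e^{\pi q}\le e^{\pi L/4}<e^L/4$.

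By the residue theorem,
$$
\int p\,d\sigma=\frac1{2\pi i}\oint_{|\xi|=\varrho}\frac{p(\xi)}\xi\prod_{j=0}^K\frac{-a_j}{\xi-a_j}\,d\xi .
$$
Each factor of the product has modulus at most $1/9<e^{-2}$, which proves (10). Finally, for $K\ge q$ we have $a_K\le2aK^2/q^2\le640\gamma K^2/L^2$. ∎

*Proof of Theorem 4.* When $a_K\le1$, we may take $Q=\sigma^+/Z$ and $P=\sigma^-/Z$. Then $D_\zeta$ is almost surely $\zeta$-clean, $Q(\{0\})=1/Z>4\epsilon$, and
$$
\Delta\le\max_{\mathcal A}\Big|\int p_{\mathcal A}\,d\sigma\Big|.
$$

First suppose $M\le L/(21\sqrt\gamma)$, and take $K=M$. Then $a_K\le\frac14+\frac{320}{441}<1$. Since $\deg p_{\mathcal A}\le K$, we have $\Delta=0$. By Lemma C, no $T$ suffices.

Now suppose $M>L/(21\sqrt\gamma)$. Put
$$
\kappa=\Big(\frac{L^4}{M\gamma^2}\Big)^{1/3},\qquad K=\lfloor\kappa/700\rfloor .
$$
Then $L\lambda^{1/3}=\max\{L,\kappa\}$. Also $\kappa\le21^{4/3}M$, so $K\le M$.

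If $K\ge q$, Lemma D gives
$$
8M\varrho^2\le8\cdot6400^2K^4/\kappa^3\le K .
$$
In particular, $\varrho<1/2$ and $a_K<1$. By (9) and (10), $\Delta\le e^{-K}$. In this case $K\ge\max\{L,\kappa\}/1400$.

If $K<q$, then $\kappa<700q\le175L$. We instead take $P=\boldsymbol\delta_a$ and $Q=(1-5\epsilon)\boldsymbol\delta_a+5\epsilon\boldsymbol\delta_0$. Again $D_\zeta$ is $\zeta$-clean and $Q(\{0\})>4\epsilon$. Now $\Delta\le5\epsilon\le e^{-L/2}$.

In both cases $\Delta\le\epsilon^{\lambda^{1/3}/1400}$. Lemma C completes the proof. ∎

## D Noisy Margins

*Proof of Theorem 5.* Write $\Lambda=\log(1/\delta)\ge1000L$.

*Upper bound.* We apply Lemma A with a polynomial $g$ of low degree. Let $K$ be the largest odd integer at most $\min\{24L/\sqrt\rho,\ \Lambda/20\}$, so that $K\ge42L$. Put $r=\rho K^2/(144L^2)$. Then $12\rho\le r\le4$ and $K\sqrt{\rho/r}=12L$.

Let $J$ be the least odd integer at least $16/r$, so that $J\le24/r$. With $s=(m-2\rho)/2=rt/2\in[-1,1]$, define
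$$
f(m)=\Big(\frac{\mathsf T_J(s)}{Js}\Big)^2,\qquad g(m)=\mathbb P\big[\mathrm{Bin}(3K,f(m))>3K/2\big].
$$
We have $0\le f\le\min\{1,1/(64t^2)\}$. Hence $g\le2^{3K}f^{3K/2}\le(4|t|)^{-3K}$.

For $m\in[\rho,2\rho]$ we have $J|s|\le1$, and so
$$
|\mathsf T_J(s)|=\sin(J\arcsin|s|)\ge J|s|\sin1 .
$$
Thus $f>1/2$ there, and $g\ge1/2$ because $3K$ is odd. This verifies (5).

The polynomial $w=-\ell'$ from Lemma A has degree at most
$$
6KJ\le\frac{144^2L^2}{\rho K}\le CM_\delta .
$$
The binomial probabilities form a basis of the polynomials of degree at most $M$. So, for $M\ge CM_\delta$, some rule $\omega$ has mean $w$. By (6), $\max w\le4\delta^{-1/3}/\gamma$. Therefore $5\delta\max w\le\epsilon/200$, and (1) holds.

*Lower bound.* Let $c=1/19200$. By Theorem 4, it remains to treat
$$
\frac L{21\sqrt\gamma}<M\le\frac{cL^2}{\gamma\Lambda}.
$$
In this range $\Lambda\le21cL/\sqrt\gamma$. Use Section C.3 with $K=\lceil2\Lambda\rceil\in[q,3\Lambda]$, and require also $n\ge2M^2$. Lemma D gives
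$$
M\varrho\le K,\qquad \varrho\le57600\,(21c)^2<1 .
$$

Let $p$ have degree at most $M$, and let $\|p\|$ be its supremum norm on $[-1,1]$. Every point of this interval is within $1/n$ of $\Gamma$. Markov's polynomial inequality $\|p'\|\le M^2\|p\|$ therefore gives $\|p\|\le2\max_\Gamma|p|$. Bernstein's bound on ellipses gives
$$
|p(\xi)|\le\|p\|\big(|\xi|+\sqrt{1+|\xi|^2}\big)^M\le\|p\|\,e^{M|\xi|}.
$$
By (10),
$$
\Big|\int p\,d\sigma\Big|\le2e^{-K}\max_\Gamma|p|\le\delta\max_\Gamma|p| .
$$
By the Hahn–Banach theorem, there is a signed measure $\nu$ on $\Gamma$, with $|\nu|(\Gamma)\le\delta$, that agrees with $\sigma$ on these polynomials.

Normalize $\sigma^++\nu^-$ and $\sigma^-+\nu^+$ by their common mass, which lies in $[1,Z+1]$. Call the resulting laws $Q$ and $P$. Then $Q(\{0\})>4\epsilon$, and $D_\zeta$ is $\zeta$-clean with probability at least $1-\delta$. The first $M$ moments of $P$ and $Q$ agree, so $\Delta=0$. By Lemma C, no $T$ suffices. ∎
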